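# CFID: A Quasi-Polynomial Learning Algorithm for Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every context-free language can be learned, one length at a time, from a polynomial number of random members together with membership queries. Suppose that a grammar in Chomsky normal form has $n$ nonterminals, and let $L$ be its set of words of length $m$. The algorithm CFID reads $\tilde O(nm^2/\varepsilon)$ uniformly random words of $L$. In quasi-polynomial time it constructs a recogniser and a nearly uniform generator for a set $H$ that differs from $L$ in at most $\varepsilon|L|$ words. It needs no parse trees and no equivalence oracle. The grammar may be ambiguous, and $L$ may be exponentially sparse.

**Index Terms:** Language inference, context-free grammars, membership queries, positive examples, relative error.

## I. Introduction

Black-box testing often starts from a few valid inputs and a program that can be asked whether other inputs are valid. For deterministic finite automata (DFA) this situation is well understood. Angluin's ID algorithm [1] recovers the target from a representative set of strings and membership queries. The IDS algorithm of Sindhu and Meinke [2] does so incrementally, with learning-based testing as its application.

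The input languages of real programs raise two further difficulties.

1. They are often context-free, and a black box does not reveal parse trees.
2. They are usually sparse. Rejecting every string is almost always correct on uniformly random strings, but is useless for testing.

A useful hypothesis must contain most valid words (*recall*), and most of its own words must be valid (*precision*). Both follow from a *relative error* bound $|H\oplus L|\le\varepsilon|L|$, where $\oplus$ denotes symmetric difference.

This paper gives an algorithm, *context-free identification* (CFID), that achieves this bound for all context-free languages. Suppose the grammar has $n$ nonterminals and $k$ letters, and the words have length $m$. For failure probability $\delta$, CFID uses
$$O\Big(\frac{nm^2}{\varepsilon}\,\log m\,\log\frac{nm}{\delta}\Big)$$
uniformly random positive examples. Its running time, including membership queries, is
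$$\Big(\frac{nmk}{\varepsilon\delta}\Big)^{O(\log^3m)}.$$
The hypothesis is a program rather than a grammar. It recognises, generates and approximately counts words without consulting the teacher.

Section II introduces the combinatorial and sampling tools. Section III presents CFID and proves it correct. Section IV bounds its cost, and Section V discusses what remains open.

### A. Related Work

ID and IDS learn DFA, as does L* [3]. Efficient algorithms for context-free grammars either receive structural information, such as nonterminal queries [3] or unlabelled parse trees [4], or restrict the language class, as in distributional learning [5]. GLADE [6] and Arvada [7] infer grammars from example inputs and a membership oracle. They are evaluated by precision and recall, but have no such guarantee for general grammars.

Several negative results delimit the problem. Membership queries alone need exponential time even to find a one-word language. Under cryptographic assumptions, uniform examples alone do not suffice to learn DFA in polynomial time [8], although they do for random DFA [9]. Under similar assumptions, context-free grammars are not predictable in polynomial time under arbitrary distributions, even with membership queries [10].

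The closest learning model is that of De, Diakonikolas and Servedio [11]. They learn halfspaces in polynomial time, and DNF formulas in quasi-polynomial time, from uniform satisfying assignments and without queries. Our boxes play the role of their densifiers. When the grammar is *given*, Gore et al. [12] sample and count its words in quasi-polynomial time, and Meel and de Colnet [13] count them approximately in polynomial time. We know of no earlier subexponential algorithm that learns all context-free languages to relative error.

We borrow several tools. The balanced splitting of parse trees goes back to [14], and the associated rectangle covers appear in [15]. We sample unions by the method of Karp, Luby and Madras [16], recursively as in [12]. The convex program of Section III-C is a form of maximum-margin matrix factorisation [17].

## II. Preliminaries

### A. Grammars, slices and rectangles

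Let $|\Sigma|=k\ge2$, $m\ge2$ and $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$, let $\Sigma^S$ be the set of assignments of letters to the positions in $S$. We combine assignments on disjoint sets by writing them as a tuple.

Fix a known family $\mathcal J$ of nonempty subsets of $[m]$. A *positional grammar* has a set of *items*, each with a *scope* in $\mathcal J$, and at most $n$ items of each scope. The start item has scope $[m]$. There are two kinds of rule:

- $Z\to a$, where $a\in\Sigma$ and the scope of $Z$ is a single position;
- $Z\to Z'Z''$, where the scopes of $Z'$ and $Z''$ partition that of $Z$.

Let $L\subseteq\Sigma^m$ be the generated language, assumed nonempty.

A grammar in Chomsky normal form with $n$ nonterminals gives a positional grammar for its words of length $m$. Here $\mathcal J$ consists of the at most $m^2$ intervals, and an item is a nonterminal paired with an interval. All our proofs apply to arbitrary positional grammars.

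Let $R_Z$ be the set of words having a derivation that uses the item $Z$, and let $J$ be the scope of $Z$. Subtrees rooted at $Z$ can be exchanged, so $R_Z$ is a *rectangle* $A\times B$ with $A\subseteq\Sigma^J$ and $B\subseteq\Sigma^{[m]\setminus J}$.

For $c\in\Sigma^{[m]\setminus S}$, the *slice* $L_c$ on $S$ is $\{z\in\Sigma^S:(c,z)\in L\}$. A *split* of $S$ is a set $J\in\mathcal J$ with
$$|S|/3\le|S\cap J|\le2|S|/3.$$
Given a split, we write $z=(x,y)$ with $x\in\Sigma^{S\cap J}$ and $y\in\Sigma^{S\setminus J}$. If $T$ is a slice, then so are $T_x=\{y:(x,y)\in T\}$ and $T^y=\{x:(x,y)\in T\}$.

The *height* of $S$ is $\lceil\log_{3/2}|S|\rceil$. Both parts of a split have smaller height than $S$.

**Proposition 1.** *Let $|S|\ge2$. Every word of $L$ lies in some $R_Z$ whose scope is a split of $S$. Consequently, every slice on $S$ can be written as $\bigcup_JF_J$, where $J$ ranges over the splits and $F_J$ is a union of at most $n$ rectangles in $\Sigma^{S\cap J}\times\Sigma^{S\setminus J}$.*

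*Proof.* Descend a derivation tree, always choosing a child with the most positions of $S$. Stop when at most $2|S|/3$ of these positions remain. Each step retains at least half of them, so more than $|S|/3$ remain. For the second statement, restrict the rectangles $R_Z$ to the slice. ∎

### B. The learning problem

The learner knows $\Sigma,m,n,\mathcal J$ and $\varepsilon,\delta\in(0,1/2]$. It can draw independent uniform words of $L$, and it can ask the teacher whether a word is in $L$. We fix the following parameters:
$$r=n|\mathcal J|,\qquad d=\lceil\log_{3/2}m\rceil,\qquad p=|\mathcal J|\,(\lceil m\log_2k\rceil+2)^2,$$
$$K=\Big\lceil\frac{100np}{\varepsilon\delta}\Big\rceil,\qquad \rho=6d+1,\qquad \xi=K^{-\rho},\qquad \tau=K^{-2}.$$
Note that $r\le np\le K/100$ and $\rho\le K$.

The algorithm estimates various probabilities by sampling. Until Section IV we assume that every estimate has its stated accuracy. Formally, we analyse an idealised run in which any inaccurate estimate is replaced by an accurate one.

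### C. Presented sets

**Definition 1.** A *presentation* of a nonempty set $H$ with *distortion* $\gamma$ consists of a membership test, a sampler for a distribution $D_H$ on $H$, and a number $\sigma(H)$, such that
$$e^{-\gamma}\le\sigma(H)D_H(z)\le e^{\gamma}\qquad(z\in H).$$
The empty set is presented by $\sigma=0$.

Summing over $z$ shows that $\sigma(H)$ is within a factor $e^\gamma$ of $|H|$. If $\gamma\le1/3$, then $\sigma(H)$ is within a factor 2 of $|H|$, and $D_H(z)$ is within a factor 2 of $1/|H|$.

Put $\gamma_0=\varepsilon2^{-d}/12$.

**Proposition 2.** *From presentations of distortion $\gamma\le1/3$ one can present:*

*(i) a product of two sets, with distortion $2\gamma$;*

*(ii) a union of $N$ sets, with distortion $\gamma+\gamma_0$;*

*(iii) a decidable subset whose probability is known to be at least $\pi$, with distortion $\gamma+\gamma_0$.*

*The overhead is polynomial in $N$, $1/\pi$ and $1/\gamma_0$.*

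*Proof.* For (i), sample independently and multiply the numbers $\sigma$.

For (ii), choose $i$ with probability proportional to $\sigma(H_i)$ and sample $z$ from $H_i$. Accept if $H_i$ is the first set containing $z$, and otherwise repeat. The acceptance probability $\alpha$ is at least $1/(2N)$. The probability of returning $z$ is
$$\frac{\sigma(H_i)D_{H_i}(z)}{\alpha\sum_j\sigma(H_j)},$$
where $i$ is that first index. Estimate $\alpha$ by $\hat\alpha$ within a factor $e^{\gamma_0}$, and put $\sigma=\hat\alpha\sum_j\sigma(H_j)$.

For (iii), use rejection sampling and rescale $\sigma$ in the same way. ∎

Each level of our recursions applies, in order, a union, a product, a union and a subset operation. The distortion at height $h$ is therefore at most $4\gamma_0(2^h-1)\le\varepsilon/3$. So the factor-2 bounds hold for every presentation below.

## III. Correctness of the CFID Algorithm

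CFID has two stages. The first expands the examples into a sampler for most of $L$, which still consults the teacher. The second removes the teacher.

**Algorithm 1: CFID**

1. Draw $d$ batches, each of $N_0=\lceil(4r/\varepsilon)\ln(4rd/\delta)\rceil$ positive examples.
2. Compute $E=\mathrm{Expand}([m],\lambda)$, where $\lambda$ is the empty assignment.
3. If $E=\emptyset$, return $\emptyset$. Otherwise return $\mathrm{Learn}(L,D_E,2)$.

### A. Enclosing rectangles in boxes

Both stages handle sparsity by constructing products in which the target has non-negligible density.

**Algorithm 2: Frame**

*Input:* a slice $T$ on $S$, a split $J$, and presented sets $X_1,\dots,X_N\subseteq\Sigma^{S\cap J}$ and $Y_1,\dots,Y_N\subseteq\Sigma^{S\setminus J}$.

1. Put $\beta_N=\xi^2/(512N^2)$.
2. For integers $0\le a,b\le\lceil m\log_2k\rceil+1$, form
$$\Omega_{a,b}=\Big(\bigcup_{\sigma(X_i)\le2^a}X_i\Big)\times\Big(\bigcup_{\sigma(Y_j)\le2^b}Y_j\Big).$$
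3. For each nonempty $\Omega_{a,b}$, estimate the probability of $T$ under its sampler to within $\beta_N$. Return the products whose estimate is at least $3\beta_N$.

We call the returned products *$J$-boxes*. One call for each split produces at most $p$ boxes in total.

**Proposition 3.** *Every returned box $\Omega$ satisfies $|T\cap\Omega|\ge\beta_N|\Omega|$. For any rectangle $A\times B\subseteq T$ and any $i,j$, the number of its points outside all returned boxes is at most*
$$|A\setminus X_i||B|+|A||B\setminus Y_j|+\xi|X_i||B|+\xi|A||Y_j|.\tag{1}$$

*Proof.* In a returned box, $T$ has probability at least $2\beta_N$ and hence density at least $\beta_N$.

The first two terms of (1) bound the number of points outside $X_i\times Y_j$. If $|A\cap X_i|\le\xi|X_i|$ or $|B\cap Y_j|\le\xi|Y_j|$, the last two terms bound the rest.

Otherwise, let $a,b\ge0$ be least with $\sigma(X_i)\le2^a$ and $\sigma(Y_j)\le2^b$. Then $2^a\le4|X_i|$, so each set in the first union has size at most $8|X_i|$. The same argument applies to the second union. Thus $T$ has density at least $\xi^2/(64N^2)=8\beta_N$ in $\Omega_{a,b}$, and probability at least $4\beta_N$. This box is returned, and it contains $X_i\times Y_j$. ∎

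In particular, $T$ has density at least $\beta_N/p$ in a nonempty union of at most $p$ boxes. Its intersection with that union can therefore be presented, with the help of the teacher.

### B. Expanding the examples

**Algorithm 3: $\mathrm{Expand}(S,c)$**

1. If $|S|=1$, query all letters and return $L_c$.
2. Let $v_1,\dots,v_{N_0}$ be the batch numbered by the height of $S$.
3. For each split $J$, write $c=(c',c'')$ and $v_i=(v_i',v_i'')$, where the first components lie inside $J$ and the second outside. Run Frame on $L_c$ with
$$X_i=\mathrm{Expand}(S\cap J,(c',v_i'')),\qquad Y_i=\mathrm{Expand}(S\setminus J,(v_i',c'')).$$
4. Return the intersection of $L_c$ with the union of all the boxes.

Results are stored, so each pair $(S,c)$ has a single value. For the analysis we regard all these values as defined, although only the required ones are computed.

**Theorem 1 (Expansion Theorem).** *There are a set $L^*\subseteq L$ with $|L\setminus L^*|\le\varepsilon|L|/4$ and an event $\mathcal G$ of probability at least $1-\delta/4$ such that*
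$$\mathbb E\big[|L^*\setminus E|\,\mathbf 1_{\mathcal G}\big]\le|L|/K.$$

*Proof.* Repeatedly delete any item whose rectangle, in the current grammar, has fewer than $\varepsilon|L|/(4r)$ words. A deletion loses only words of that rectangle, and there are at most $r$ items. The remaining language $L^*$ thus has the required size. For the rest of the proof, rectangles refer to the pruned grammar.

Let $\mathcal G_h$ be the event that each of the first $h$ batches meets every rectangle $R_Z$, and put $\mathcal G=\mathcal G_d$. This event fails with probability at most $rd\,e^{-N_0\varepsilon/(4r)}\le\delta/4$.

Define $E_S=\{(c,z):z\in\mathrm{Expand}(S,c)\}\subseteq L$. Let $a_h$ be the maximum of $\mathbb E[|L^*\setminus E_S|\mathbf 1_{\mathcal G_h}]$ over sets $S$ of height at most $h$. Then $a_0=0$.

Let $S$ have height $h\ge1$, and condition on all batches and results of smaller height. Take $R_Z=A\times B$ whose scope $J$ splits $S$. Given that batch $h$ meets $R_Z$, its first example $v_i$ in $R_Z$ is uniform in $R_Z$.

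The slice of $R_Z$ at $c=(c',c'')$ is $A_{c'}\times B_{c''}$, where $A_{c'}=\{x:(c',x)\in A\}$ and $B_{c''}=\{y:(c'',y)\in B\}$. Apply (1) to this slice with $j=i$, and sum over $c$. We have
$$X_i=\{x:(c',x,v_i'')\in E_{S\cap J}\},\qquad \sum_{c''}|B_{c''}|=|B|,$$
and $v_i''$ is uniform in $B$. Therefore
$$\mathbb E\sum_c|A_{c'}\setminus X_i||B_{c''}|=|R_Z\setminus E_{S\cap J}|,$$
$$\mathbb E\sum_c|X_i||B_{c''}|\le|E_{S\cap J}|\le|L|.$$
The other two terms of (1) are symmetric.

By Proposition 1, at most $r$ such rectangles cover $L^*$. Hence $a_h\le2r(a_{h-1}+\xi|L|)$, and so $a_d\le(2r+1)^d\xi|L|\le|L|/K$. ∎

### C. Filling a box

Inside a box $X\times Y$, recursion will give approximate recognisers for individual rows and columns. We must combine a few of them into a recogniser for pairs. The target may contain many words that are explained only by other splits, and we assume nothing about these. It is essential that the bounds below are *linear* in the error $\eta$ of the recursive calls.

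We identify sets with their indicator functions.

**Theorem 2 (Completion Theorem).** *Let $\mu\times\nu$ be a product distribution on $X\times Y$, and let $f,g_1,g_2,C:X\times Y\to\{0,1\}$. Suppose that we are given $0<\eta\le2$ and $0\le u\le3$ with*
$$\Pr[g_1\ne f]\le\eta,\qquad \Pr[g_2\ne f]\le\eta,\qquad \Pr[f=1,\ C=0]\le u.$$
*There is a randomised construction of a Boolean function $\mathrm{Fill}$ such that, for every union $F\subseteq f$ of at most $n$ rectangles,*
$$\mathbb E\Pr[\mathrm{Fill}=1,\ f=0]\le4n\eta/\tau^2,\tag{2}$$
$$\mathbb E\Pr[F=1,\ C=0,\ \mathrm{Fill}=0]\le13\tau u+26n\eta/\tau.\tag{3}$$
*The construction samples $\mathrm{poly}(n/(\tau\eta))$ rows $x_i\sim\mu$ and columns $y_j\sim\nu$. Evaluating $\mathrm{Fill}$ takes $\mathrm{poly}(n/(\tau\eta))$ steps, with calls only to $C$, $g_1(\cdot,y_j)$ and $g_2(x_i,\cdot)$.*

*Proof.* Put
$$W=n/\tau,\qquad \bar u=u+2W\eta/\tau,\qquad \Gamma=\frac{\tau\bar u}{W\eta}\ge2.$$
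For a Boolean function $g$, define the loss of a real prediction $t$ by
$$\ell_g(t;x,y)=\begin{cases}\Gamma\max(t,0)&\text{if }g(x,y)=0,\\ \max(1-t,0)&\text{if }g(x,y)=1,\ C(x,y)=0,\\ 0&\text{otherwise.}\end{cases}$$
This loss is convex and $\Gamma$-Lipschitz in $t$. It lies in $[0,\Gamma W]$ when $|t|\le W$.

Given columns $y_1,\dots,y_Q$ and vectors $b=(b_1,\dots,b_Q)$ in the unit ball of $\mathbb R^Q$, put
$$\Phi_g(b,x)=\min_{\|a\|\le W}\frac1Q\sum_j\ell_g(\langle a,b_j\rangle;x,y_j).$$
Taking $a=0$ shows that $\Phi_g\in[0,1]$.

*Construction.* Let $q=\lceil(4\Gamma W/\eta)^2\rceil$ and $Q=\lceil q/\eta\rceil$. The number $M$ is chosen below. Independently draw rows $x_1,\dots,x_M$, columns $y_1,\dots,y_Q$, and uniform indices $j^*,j_1,\dots,j_q\in[Q]$. On input $(x,y)$, Fill proceeds as follows.

1. If $j^*\in\{j_1,\dots,j_q\}$, output 0.
2. Replace $y_{j^*}$ by $y$.
3. Find $\hat b$ minimising $\frac1M\sum_i\Phi_{g_2}(b,x_i)$ to within $\eta/2$.
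4. Find $\hat a_x$ of norm at most $W$ minimising $\frac1q\sum_s\ell_{g_1}(\langle a,\hat b_{j_s}\rangle;x,y_{j_s})$ to within $\eta/2$.
5. Output 1 exactly when $\langle\hat a_x,\hat b_{j^*}\rangle\ge1/2$.

Step 3 is a bounded semidefinite program in the Gram matrix of the row and column vectors. Step 4 is a convex program over a ball. Both can be solved deterministically to the stated accuracy in polynomial time [18]. Only the permitted calls are made.

*Exchangeability.* Step 1 cannot increase (2), and it adds at most $q/Q\le\eta$ to (3). We analyse the procedure without it.

For random $(x,y)$, the columns after step 2 are independent samples from $\nu$, and they are independent of $j^*$. Given these columns, steps 3 and 4 do not use $j^*$. We may therefore calculate errors by averaging over $x\sim\mu$ and a uniform index $j$, with prediction $\hat G(x,j)=\langle\hat a_x,\hat b_j\rangle$.

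Call a matrix $G(x,j)=\langle a_x,b_j\rangle$ *feasible* if $\|a_x\|\le W$ and $\|b_j\|\le1$. The dimension is immaterial, since we can project onto the span of the $b_j$. Write
$$\Lambda_g(G)=\mathbb E_{x,j}\,\ell_g(G(x,j);x,y_j).$$

*Near optimality.* Fix the columns. The function $\Phi_{g_2}$ is $\Gamma W$-Lipschitz for the distance $\max_j\|b_j-b'_j\|$. For $0<\zeta\le1$, the tuples $b$ have a $\zeta$-net of size at most $(3/\zeta)^{Q^2}$. By Hoeffding's inequality, the expected largest difference between the sample mean and the true mean of $\Phi_{g_2}(b,\cdot)$ is at most
$$2\Gamma W\zeta+\sqrt{\frac{\ln2+Q^2\ln(3/\zeta)}{2M}}.$$
With $\zeta=\eta/(16\Gamma W)$, a polynomial value of $M$ makes this at most $\eta/4$. Hence
$$\mathbb E\,\Phi_{g_2}(\hat b,x)\le\mathbb E\inf_G\Lambda_{g_2}(G)+\eta,$$
where the infimum is over feasible matrices.

For step 4 we use a standard bound [19, Ch. 26]. Consider $\Gamma$-Lipschitz losses of linear predictors of norm at most $W$, on vectors of norm at most 1. An empirical minimiser on $q$ independent samples has expected excess loss at most $2\Gamma W/\sqrt q$, plus its optimisation error. Thus
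$$\mathbb E\Lambda_{g_1}(\hat G)\le\mathbb E\,\Phi_{g_1}(\hat b,x)+\eta.$$

Exchanging $f$ with either $g_i$ changes the loss of every feasible matrix by at most $\Gamma W$ times the disagreement rate. This has expectation at most $\Gamma W\eta=\tau\bar u$. We pass from $f$ to $g_1$, from $g_1$ through $f$ to $g_2$, and back to $f$. Since $2\eta\le\tau\bar u$, we obtain
$$\mathbb E\Lambda_f(\hat G)\le\mathbb E\inf_G\Lambda_f(G)+5\tau\bar u.\tag{4}$$

*False positives.* We have $\mathbb E\Lambda_f(0)\le u$, so (4) gives $\mathbb E\Lambda_f(\hat G)\le2\bar u$. Each false positive has loss at least $\Gamma/2$. Their probability is therefore at most $4\bar u/\Gamma=4n\eta/\tau^2$, which is (2).

*Coverage.* Let $G^\circ(x,j)$ count the rectangles of $F$ that contain $(x,y_j)$. Scaling the indicator vectors of their sides gives $G^\circ(x,j)=\langle a^\circ_x,b^\circ_j\rangle$, with $\|a^\circ_x\|\le n$ and $\|b^\circ_j\|\le1$.

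The matrix $(1-\tau)(\hat G+G^\circ)$ is feasible. It is represented by the vectors
$$\Big(\sqrt{1-\tau}\,\hat a_x,\ \frac{1-\tau}{\sqrt\tau}\,a^\circ_x\Big),\qquad \Big(\sqrt{1-\tau}\,\hat b_j,\ \sqrt\tau\,b^\circ_j\Big),$$
and these satisfy the norm bounds because $n^2/\tau=\tau W^2$.

Since $G^\circ$ is nonnegative and vanishes where $f=0$, adding it increases no loss. It reduces the loss by at least $1/2$ wherever $F=1$, $C=0$ and $\hat G<1/2$. Let $\theta$ be the measure of those entries. By convexity,
$$\inf_G\Lambda_f(G)\le\Lambda_f(\hat G)-\theta/2+\tau\Lambda_f(0).$$
Together with (4), this gives $\mathbb E\theta\le12\tau\bar u$. Restoring step 1 gives at most $13\tau\bar u$, which is (3). ∎

### D. Removing the teacher

The distributions passed down the recursion are not uniform on their slices. We therefore prove a guarantee for every distribution.

**Definition 2.** Let $T$ be a slice on $S$, let $D$ be a distribution on $\Sigma^S$, and let $\kappa\ge1$. A word $z\in T$ is *heavy* for $(T,D,\kappa)$ if $D(z)\ge1/(\kappa|T|)$. The *error* of a set $H$ is $|H\setminus T|$ plus the number of heavy words outside $H$.

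A family of boxes *frames* $z$ if, for some split $J$, the word $z$ lies both in $F_J$ and in a $J$-box of the family.

**Algorithm 4: $\mathrm{Boxes}(T,D,\kappa)$**

For each split $J$, do the following, and return all the resulting boxes.

1. Let $D',D''$ be the marginals of $D$ on $S\cap J$ and $S\setminus J$.
2. Draw $N=\lceil2\kappa/\xi^3\rceil$ samples $(x_i,y_i)$ from $D$.
3. Run Frame on $T$ with
$$X_i=\mathrm{Learn}(T^{y_i},D',\kappa/\xi^2),\qquad Y_i=\mathrm{Learn}(T_{x_i},D'',\kappa/\xi^2).$$

These boxes may contain further words of $T$ that they do not frame. Such words would keep $u$ large in Theorem 2. Learn therefore builds a sequence of families, each framing almost all the target words in the previous one. It then fills the families in reverse order.

Write $\beta=\xi^8/2^{13}$. This is the value of $\beta_N$ in Boxes when $\kappa=2$.

**Algorithm 5: $\mathrm{Learn}(T,D,\kappa)$**

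1. If $|S|=1$, query all letters and return $T$.
2. Put $\mathcal B_0=\mathrm{Boxes}(T,D,\kappa)$. Writing $V_t=T\cap\bigcup\mathcal B_t$, put $\mathcal B_t=\mathrm{Boxes}(T,D_{V_{t-1}},2)$ for $t=1,\dots,\rho$. If $V_{t-1}$ is empty, take $\mathcal B_t$ empty.
3. Put $C_\rho=\emptyset$. For $t=\rho,\dots,1$, process every box $\Omega=X\times Y$ of $\mathcal B_t$ as follows, with $\mu=D_X$, $\nu=D_Y$ and $f=T\cap\Omega$.
   - Define $g_1(\cdot,y)=\mathrm{Learn}(T^y,\mu,2/(\beta\xi))$ and $g_2(x,\cdot)=\mathrm{Learn}(T_x,\nu,2/(\beta\xi))$. Each call is made only when first needed, and its result is stored.
   - Let $\eta_0=\max_i\Pr[g_i\ne f]$. Estimate a number $\eta\in[\eta_0+\beta\xi,\ \eta_0+3\beta\xi]$.
   - Estimate an upper bound $u$ on $\Pr[f=1,\ C_t=0]$ that exceeds it by at most $\eta$.
   - Construct $\mathrm{Fill}_\Omega\subseteq\Omega$ by Theorem 2, with $C=C_t$.

   Then put $C_{t-1}=C_t\cup\bigcup_{\Omega\in\mathcal B_t}\mathrm{Fill}_\Omega$.
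4. Let $\Omega^*$ be the union of the boxes in $\mathcal B_1,\dots,\mathcal B_\rho$. If it is empty, return $\emptyset$. Otherwise estimate $D_{\Omega^*}(C_0)$ to within $\beta\xi$. Return $\emptyset$ if the estimate is below $2\beta\xi$, and a presentation of $C_0$ otherwise.

The teacher is used during this construction. By induction on the height, however, the returned membership test and sampler do not use it.

**Proposition 4.** *Suppose that every call of Learn on a slice $T'$ of smaller height than $T$ has expected error at most $\alpha|T'|$. Then the expected number of heavy words not framed by $\mathrm{Boxes}(T,D,\kappa)$ is at most $8r(\alpha+\xi)|T|$.*

*Proof.* Fix one of the at most $r$ nonempty rectangles $A\times B$ from Proposition 1, with split $J$. It suffices to show that, in expectation, at most $8(\alpha+\xi)|T|$ of its heavy words lie outside the $J$-boxes. Put
$$A_0=\Big\{x\in A:D'(x)\ge\frac{\xi|B|}{\kappa|T|}\Big\},\qquad B_0=\Big\{y\in B:D''(y)\ge\frac{\xi|A|}{\kappa|T|}\Big\}.$$
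A row in $A\setminus A_0$ has fewer than $\xi|B|$ heavy words, and a column in $B\setminus B_0$ has fewer than $\xi|A|$. So at most $2\xi|T|$ heavy words of the rectangle lie outside $A_0\times B_0$. If $|A_0||B_0|\le\xi|T|$ we are done, so assume otherwise.

For $x\in A_0$ and $y\in B$, the inclusion $A\subseteq T^y$ gives
$$D'(x)\ge\frac{\xi^2}{\kappa|A|}\ge\frac{\xi^2}{\kappa|T^y|}.$$
Thus all of $A_0$ is heavy for $(T^y,D',\kappa/\xi^2)$.

Since $\sum_y|T^y|=|T|$, at least half of the columns $y\in B_0$ satisfy $|T^y|\le2|T|/|B_0|$. Their total probability under $D''$ is at least $\xi^2/(2\kappa)$. So some $y_i$ is such a column, except with probability at most $e^{-1/\xi}\le\xi$. For the first such $i$, the hypothesis gives
$$\mathbb E|A_0\setminus X_i||B_0|\le2\alpha|T|,\qquad \mathbb E|X_i||B_0|\le2(1+\alpha)|T|.$$

Choose $j$ symmetrically, and apply (1) to $A_0\times B_0$. Including the discarded words and the two failure events, the expected loss is at most
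$$\big(2\xi+2\xi+4\alpha+4\xi(1+\alpha)\big)|T|\le8(\alpha+\xi)|T|.\qquad∎$$

**Theorem 3 (Reconstruction Theorem).** *For every slice $T$ of height at most $h\le d$, every distribution $D$ and every $\kappa\ge1$, the expected error of $\mathrm{Learn}(T,D,\kappa)$ is at most $(K^{6h}-1)\xi|T|$.*

*Proof.* The result is exact at height 0. For the induction step, put $\alpha=(K^{6(h-1)}-1)\xi$ and $s=(\alpha+\xi)|T|$. It suffices to bound the expected error by $(K^6-1)s$.

*Noise in a box.* Condition on the boxes, and take $\Omega=X\times Y\in\mathcal B_t$ with $t\ge1$. Proposition 3 gives $|\Omega|\le|T|/\beta$.

If $|T^y|\ge\beta\xi|X|$, then all of $T^y\cap X$ is heavy for the call defining $g_1(\cdot,y)$, because $\mu(x)\ge1/(2|X|)$. In either case, that call errs on at most $\alpha|T^y|+\beta\xi|X|$ points of $X$ in expectation.

Summing over $y$, the expected number of errors of $g_1$ in $\Omega$ is at most $s$. The same holds for $g_2$. Since $\mu\times\nu$ is within a factor 2 of uniform,
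$$\mathbb E\,\eta|\Omega|\le4s+3\xi|T|\le7s.\tag{5}$$
We may regard $g_1$ and $g_2$ as completely determined before Fill is drawn, so Theorem 2 applies conditionally on them.

*False positives.* By (2) and (5), each box contributes at most $56nK^4s$ false positives in expectation. At most $\rho p$ boxes are filled, so
$$\mathbb E|C_0\setminus T|\le56\rho pnK^4s\le0.56K^6s.$$

*Missed words.* Put $U_t=|V_t\setminus C_t|$, so that $U_\rho\le|T|$. Every word of $V_{t-1}$ is heavy for $(T,D_{V_{t-1}},2)$. By Proposition 4, at most $8rs$ of these words are not framed by $\mathcal B_t$, in expectation.

For a $J$-box $\Omega\in\mathcal B_t$ we have $u\le2U_t/|\Omega|+\eta$. Apply (3) with $F=F_J\cap\Omega$. The conditional expected number of its words outside $C_{t-1}$ is at most
$$2|\Omega|(13\tau u+26n\eta/\tau)\le52\tau U_t+60n\eta|\Omega|/\tau.$$
Summing over at most $p$ boxes and using (5),
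$$\mathbb EU_{t-1}\le52p\tau\,\mathbb EU_t+(8r+420npK^2)s\le\frac{\mathbb EU_t}{K}+5K^3s.$$
Therefore $\mathbb EU_0\le\xi|T|+10K^3s$. By Proposition 4 again, at most $8rs\le Ks$ heavy words for $(T,D,\kappa)$ lie outside $V_0$, in expectation.

*The final step.* If step 4 discards $C_0$, then
$$|C_0|\le6\beta\xi|\Omega^*|\le6\rho p\xi|T|\le K^2s.$$

The total expected error is at most
$$(0.56K^6+10K^3+K^2+K+1)s\le(K^6-1)s.\qquad∎$$

**Theorem 4 (Correctness Theorem).** *With probability at least $1-\delta/2$, the idealised run of CFID returns a set $H$ with*
$$|H\oplus L|\le\varepsilon|L|.$$
*Its presentation does not use the teacher. On this event, its sampler is within total variation distance $2\varepsilon$ of the uniform distribution on $L$, and $\big|\sigma(H)-|L|\big|\le2\varepsilon|L|$.*

*Proof.* Since $E\subseteq L$, every word of $E$ is heavy for $(L,D_E,2)$. Theorem 3 gives
$$\mathbb E\big(|H\setminus L|+|E\setminus H|\big)\le K^{6d}\xi|L|=|L|/K.$$
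With $L^*$ as in Theorem 1,
$$|H\oplus L|\le\varepsilon|L|/4+|L^*\setminus E|+|E\setminus H|+|H\setminus L|.$$
By Theorem 1 and Markov's inequality, the right side exceeds $\varepsilon|L|$ with probability at most $\delta/4+8/(3\varepsilon K)\le\delta/2$.

When $|H\oplus L|\le\varepsilon|L|$, the uniform distributions on $H$ and $L$ are within distance $\varepsilon$. The remaining claims follow because the distortion is at most $\varepsilon/3$. ∎

## IV. Performance Analysis

Sindhu and Meinke [2] count externally supplied strings separately from the queries that the learner generates. For CFID the first quantity is polynomial and the second is quasi-polynomial.

**Theorem 5 (Complexity Theorem).** *CFID can be implemented so that the conclusions of Theorem 4 hold with probability at least $1-\delta$, using $dN_0$ positive examples and time $(kK)^{O(d^3)}$. For a context-free grammar in Chomsky normal form with $n$ nonterminals, these bounds are*
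$$O\Big(\frac{nm^2}{\varepsilon}\,\log m\,\log\frac{nm}{\delta}\Big)\quad\text{and}\quad\Big(\frac{nmk}{\varepsilon\delta}\Big)^{O(\log^3m)}.$$

*Proof.* Examples are drawn only in step 1 of Algorithm 1. We first bound the expected time of the idealised run, omitting factors polynomial in $k$.

Every use of Fill has $\eta\ge\beta\xi=K^{-O(d)}$. A membership test for $C_{t-1}$ thus takes $K^{O(d)}$ steps and calls to tests for $C_t$ or for sets of smaller height. There are $\rho=O(d)$ rounds, so the cost grows by a factor $K^{O(d^2)}$ per height. Every membership test therefore costs $K^{O(d^3)}$.

A returned sampler makes an expected $K^{O(d)}$ calls to membership tests and to samplers of smaller height. It satisfies the same cost bound. These bounds also cover Expand, since $N_0\le K^2$.

In a recursive call of Learn, the parameter $\kappa$ is either reset to $K^{O(d)}$ or multiplied by $\xi^{-2}$. Hence $\kappa\le K^{O(d^2)}$ throughout. Each call makes $K^{O(d^2)}$ recursive calls, queries and operations on presentations, in expectation.

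The input distribution of a call is a marginal of $D_E$, of some $D_{V_t}$, or of the sampler for a side of a box. Each of these is sampled using $K^{O(d^2)}$ queries and operations on presentations already returned, so sampling costs do not compound down the recursion. The recursion has depth $d$, and the total expected time is $K^{O(d^3)}$.

By Hoeffding's inequality, a further factor polynomial in $K$ makes each estimate fail with probability at most $2^{-cK^2}$, for any fixed $c$. There are $K^{O(d^3)}$ estimates, and $d^3\log K=O(K)$. For large enough $c$, the real and idealised runs therefore differ with probability at most $\delta/4$.

Finally, stop the algorithm after $4/\delta$ times the bound on its expected time. This adds failure probability at most $\delta/4$. ∎

## V. Conclusions

A polynomial number of random valid words, together with membership queries, suffices to learn any context-free language at a given length in quasi-polynomial time, with precision and recall close to 1. The proof uses only the positional form of the grammar. It therefore also applies to binary grammars with discontinuous constituents, provided that the possible scopes form a known family of polynomial size.

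The result is a complexity bound, and we make no claim that CFID is practical. Three questions remain open. Can the running time be made polynomial? Can the hypothesis be a grammar that serves for all lengths? Can the construction be made incremental in the sense of IDS, reusing earlier hypotheses as examples arrive?
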